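# Which Zero-Effect Regions Can an Experiment Rule Out? A Characterization for Arbitrary Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized experiment can bound the size of the largest region that treatment leaves unaffected, provided that the candidate regions are restricted in shape. We determine which restrictions suffice. For every family of regions and every profile of effects, a single index decides, up to logarithmic factors, whether an unaffected region can be ruled out. The index is the reciprocal of an optimally weighted Rademacher complexity. When it exceeds a constant, weighted linear randomization tests reject every region in the family. When it is $o(1/\log^2 n)$, no test that is valid by randomization alone has nontrivial power, under any design. At least one logarithmic factor is necessary. We deduce near-optimal upper confidence bounds for every class of shapes, and a necessary and sufficient condition for consistency. The main tool is a theorem showing that a small nonnegative sub-Gaussian vector of effects can be concealed in independent observations while its zeros are preserved.

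## 1 Introduction

After a trial has shown that a treatment works, one may still ask whether it bypasses a sizeable group. The answer depends on which groups are considered. An age range, a set of patients with high linear risk scores and a union of postal districts are very different candidates. An experiment that excludes one kind may say little about another.

Li and Zhang (2026) made this question precise. They bound the size of the largest zero-effect region by testing each candidate with a linear statistic and taking the largest $p$-value. Their power analysis concerns nearest-neighbour regions, and their lower bound concerns intervals under a worst-case pattern of effects. They note that a bound for one shape does not cover others, and that unrestricted groups are hard to reject. At the other extreme, Caughey et al. (2023) and Choi (2024) count affected units without using shape. Between these cases, two questions remain. Which families of regions can be ruled out? And how much can be gained by leaving linear statistics?

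Related problems appear in combinatorial testing (Addario-Berry et al., 2010). There the structured set belongs to the alternative and the remaining coordinates have a known law. Here it belongs to the null and the remaining outcomes are unrestricted. Our index is analogous to the focused width, which Mendelson, Paouris and Vershynin (2024) proposed as a possible characterization of a different adversarial problem; see also Huang (2026).

**Contributions.** We answer both questions for all families at once. Section 2 defines an index $\Lambda$ by a linear program. In Section 3, we show that weighted linear statistics have high power once $\Lambda$ exceeds a constant. Our main result, Theorem 2, is the converse: every valid level-$\alpha$ test has power at most

$$\alpha+C\Lambda\log^2n+1/n .$$

It holds for each family, each design and each profile of effects, with no geometric assumption. To our knowledge, no general converse of this kind was known. Section 4 applies the theory to neighbourhoods, unions of cells and linear scores.

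Validity here means validity without assumptions on outcomes outside the unaffected region. Equivalently, our results cover all combinations of local tests that use only within-region outcomes, as in the main construction of Li and Zhang. Proposition 3 shows that this qualification cannot be dropped.

## 2 From local tests to families of regions

### 2.1 Preliminary: valid tests of a union null

There are $n\ge2$ units. The assignment $Z\in\{0,1\}^n$ follows a known design, unit $i$ has potential outcomes $Y_i(z)$ for $z\in\{0,1\}^n$, and we observe $Y=Y(Z)$. For $B\subseteq[n]$, define

$$H_{0,B}:\quad Y_i(z)\text{ does not depend on }z,\text{ for every }i\in B .$$

Without interference, this is the usual local sharp null. Let $\mathcal F$ be a nonempty family of nonempty regions, fixed before assignment. The union null $H_{0,\mathcal F}$ states that $H_{0,B}$ holds for some $B\in\mathcal F$. A test $\phi(Z,Y)\in[0,1]$ is *valid* if $\mathbb E\phi\le\alpha$ for every table of potential outcomes satisfying $H_{0,\mathcal F}$.

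**Proposition 1 (Valid tests).** *A test is valid if and only if $\phi(z,y)\le\min_{B\in\mathcal F}\phi_B(z,y_B)$ for functions that satisfy $\mathbb E\phi_B(Z,y_B)\le\alpha$ for every fixed $y_B$.*

Thus the class includes every intersection–union test (Berger, 1982) built from statistics of the within-region outcomes, with exact or Monte Carlo $p$-values.

### 2.2 Weighted statistics and the exclusion index

Throughout, $\varepsilon$ is uniform on $\{-1,1\}^n$, $\|\cdot\|$ is the Euclidean norm, and $x_\pm=\max(\pm x,0)$.

**Definition 1 (Exclusion index).** Weights $(w_B)_{B\in\mathcal F}$ are *admissible* if each $w_B\in[0,\infty)^n$ vanishes outside $B$ and

$$\mathbb E\max_{B\in\mathcal F}\langle w_B,\varepsilon\rangle_+\le1 .$$

For $\theta\in[0,\infty)^n$, let

$$\Lambda(\mathcal F,\theta):=\max_{w\text{ admissible}}\ \min_{B\in\mathcal F}\langle w_B,\theta\rangle,\qquad R(\mathcal F):=\frac1{\Lambda(\mathcal F,\mathbf 1)} .$$

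Khintchine's inequality, $\mathbb E|\langle w,\varepsilon\rangle|\ge\|w\|/\sqrt2$ (Szarek, 1976), gives $\|w_B\|^2\le8$, so the maximum is attained. The index is homogeneous and nondecreasing in $\theta$. The weights $\mathbf 1_B/|B|$ show that $R\le1$. The freedom to choose weights matters. Adding supersets of existing regions leaves $R$ unchanged, although it can make the ordinary Rademacher complexity large.

Suppose that each unit is treated with probability $\pi$. Given weights and scores $\psi_i$ with values in $[0,1]$, define

$$T_B(z)=\sum_{i\in B}w_{B,i}(z_i-\pi)\psi_i(Y_i),\qquad p_B=\mathbb P_{Z'}\{T_B(Z')\ge T_B(Z)\}, \tag{1}$$

where $Z'$ is a fresh draw from the design. The *weighted test* rejects when $\max_Bp_B\le\alpha$. It is valid by Proposition 1.

## 3 Theory

### 3.1 Setup

We evaluate power under the following model, which plays no role in validity.

**Assumption 1 (Outcome model).** The outcome $Y_i(z)$ depends only on $z_i$. The pairs $(Y_i(0),Y_i(1))$ are independent across units and independent of $Z$. Their marginal densities with respect to a common measure are $f_{i0}$ and $f_{i1}$.

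We measure the effect on unit $i$ by

$$\delta_i=\frac12\int|f_{i1}-f_{i0}|,\qquad \theta_i=\operatorname{ess\,sup}\frac{|f_{i1}-f_{i0}|}{f_{i1}+f_{i0}},$$

with $0/0=0$. Effects may differ in size and sign, and may vanish on any set. Always $\delta_i\le\theta_i$, and the two are comparable in standard models:

- In the *symmetric binary model*, $\mathbb P\{Y_i(1)=1\}=\mathbb P\{Y_i(0)=0\}=(1+\theta_i)/2$, and $\delta_i=\theta_i$.
- For binary outcomes with success probabilities in $[c,1-c]$, we have $\theta_i\le\delta_i/(2c)$.
- For shifts of logistic errors, $\theta_i\le2\delta_i$.
- Bounded shifts of Gaussian errors cost a further factor $\sqrt{\log n}$ after truncation (Appendix B.3).

**Assumption 2 (Design).** The design is Bernoulli or completely randomized with treatment probability $\pi\in(0,1)$, possibly independently within strata.

### 3.2 Power analysis

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, take $\psi_i=\mathbf 1\{f_{i1}>f_{i0}\}$ and weights attaining $\Lambda(\mathcal F,\delta)$. The weighted test has power at least $1-\zeta$ whenever*

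$$\pi(1-\pi)\Lambda(\mathcal F,\delta)\ge3+8\sqrt{\log(1/\alpha)}+24\sqrt{\log(1/\zeta)} .$$

The proof is a standard concentration argument. It uses only that treatment raises the mean of $\psi_i(Y_i)$ by at least $\delta_i$. The next result shows that no valid test does much better.

**Theorem 2 (Lower bound).** *There is a universal constant $C$ such that, under Assumption 1, for every design and every family $\mathcal F$, every valid test has power at most*

$$\alpha+C\,\Lambda(\mathcal F,\theta)\log^2n+\frac1n .$$

The proof gives $C=10^5$, which we have not optimized. A second bound removes the dependence on $n$ at the price of a square root.

**Theorem 3 (Dimension-free lower bound).** *In the same setting, every valid test has power at most $\alpha+3\Lambda(\mathcal F,\sqrt\theta)$, where the root is taken coordinatewise.*

Theorem 3 applies a recent inequality for spread measures (Fang and Wang, 2026; Park and Talagrand, 2026), which builds on C. Li (2026). Theorem 2 does not use that work. For a constant effect, the three theorems give the following statement.

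**Corollary 1 (Detection threshold).** *Consider the symmetric binary model with $\theta=t\mathbf 1$, under Assumption 2 with $\pi=1/2$, and let $\alpha=0.05$. Let $t^*(\mathcal F)$ be the infimum of the effects $t$ at which some valid test has power at least $0.8$, with $t^*=1$ if there is none. For universal constants $c,c'>0$,*

$$c\max\left\{\frac{R(\mathcal F)}{\log^2n},\ R(\mathcal F)^2\right\}\le t^*(\mathcal F)\le c'R(\mathcal F).$$

*Moreover, a sequence $H_{0,\mathcal F_n}$ can be rejected with power tending to one at every fixed $t>0$ if and only if $R(\mathcal F_n)\to0$.*

We now describe the proof of Theorem 2. Duality turns a small index into a random nonnegative effect vector $S$. This vector has mean $\theta$, is sub-Gaussian, and usually vanishes on a member of $\mathcal F$. The usual next step would be to generate independent observations with effects $S$. That step fails, because the mixture can be detected through its correlations. We instead rescale each effect according to the observations already generated.

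A *multiplier* is a sequence $b$ of functions $b_i:\{-1,1\}^{i-1}\to[0,2]$. When all $b_is_i$ lie in $[0,1]$, define a law on $\{-1,1\}^n$ by

$$Q_{s,b}(x)=\prod_{i=1}^n\frac{1+b_i(x_{<i})s_ix_i}{2}.$$

Write $Q_s$ for the product law obtained when $b\equiv1$. Whatever the multiplier, the coordinates with $s_i=0$ are independent fair signs under $Q_{s,b}$.

**Theorem 4 (Concealment).** *Let $\sigma=10^{-5}/\log^2n$. Let $S$ be a finitely supported random vector in $[0,2\sigma]^n$ with mean $\theta$, such that*

$$\mathbb Ee^{\langle u,S-\theta\rangle}\le e^{\sigma^2\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

*Then $S$ can be coupled with a finitely supported random multiplier $b$ so that*

$$\operatorname{TV}(\mathbb E\,Q_{S,b},\,Q_\theta)\le1/n .$$

### 3.3 Bounding the size of zero-effect regions

Fix any class $\mathcal C$ of regions. Let $K_0$ be the size of its largest zero-effect member, and let $\mathcal C_k=\{B\in\mathcal C:|B|\ge k\}$. An upper confidence bound $U$ is *valid* if $\mathbb P(U\ge K_0)\ge1-\alpha$ for all potential outcomes. With empty maxima set to zero, define

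$$k(\theta,x)=\max\{k\ge1:\ \mathcal C_k\ne\emptyset,\ \Lambda(\mathcal C_k,\theta)\le x\}.$$

The optimal weights depend on the effects, so we allow a list of $N$ candidate outcome models. For each nonempty $\mathcal C_k$, reject if any of the $N$ corresponding weighted tests rejects at level $\alpha/N$. Let $\widehat K$ be the largest non-rejected $k$.

**Corollary 2 (Confidence bounds).** *The bound $\widehat K$ is valid. Under Assumptions 1 and 2, if the true model is in the list, then*

$$\mathbb P\left\{\widehat K\le k\left(\delta,\ \frac{3+8\sqrt{\log(N/\alpha)}+24\sqrt{\log(n/\zeta)}}{\pi(1-\pi)}\right)\right\}\ge1-\zeta .$$

*Conversely, under Assumption 1, every valid $U$ satisfies, for all $\eta>0$,*

$$\mathbb P\left\{U\ge k\left(\theta,\ \frac{\eta}{C\log^2n}\right)\right\}\ge1-\alpha-\eta-\frac1n .$$

Suppose that $\theta$ and $\delta$ are comparable and that $N$ is polynomial in $n$. The two displays then involve the same function, evaluated at effects that differ by a factor $O(\log^{5/2}n)$. The converse applies even to a bound designed with knowledge of the true model.

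### 3.4 Sharpness

Both results in this subsection use the symmetric binary model with $\theta=t\mathbf 1$ and the Bernoulli$(1/2)$ design. The first shows that $\log^2n$ in Theorem 2 cannot be replaced by $o(\log n)$.

**Proposition 2 (A logarithm is necessary).** *Along a sequence $n\to\infty$, there are families and effects with $\Lambda(\mathcal F,\theta)=O(1/\log n)$ for which a valid test has power tending to one.*

Li and Zhang (2026, Appendix A) also discuss conditional tests that borrow outcomes from outside the tested region. These rely on the absence of interference, and that assumption can change the answer.

**Proposition 3 (Assuming no interference can help).** *Divide the units into pairs, and let $\mathcal F$ contain the sets with one unit from each pair. Every valid test has power at most $\alpha+6\sqrt t$. However, a test whose level is guaranteed only without interference has power tending to one when $n^{1/4}t\to\infty$.*

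## 4 Examples

The calculations for this section are in Appendix B.2. In the last two examples, we use the symmetric binary model with constant effect $t$ and $\pi=1/2$.

**Neighbourhoods and rectangles.** For every family,

$$\frac{\min_B\|\theta_B\|}{\sqrt{2\log(|\mathcal F|+1)}}\le\Lambda(\mathcal F,\theta)\le\sqrt8\,\min_B\|\theta_B\|. \tag{3}$$

The families of Li and Zhang have polynomial size. For them, the index is determined, up to a factor $O(\sqrt{\log n})$, by the single hardest region. For larger families, the way in which regions overlap also matters.

**Any shape at a fixed resolution.** Partition the sample into cells of $m$ units, and let $\mathcal F$ contain all unions of at least half of the cells. Then

$$(8m)^{-1/2}\le R(\mathcal F)\le2m^{-1/2}.$$

An unaffected half of the sample can therefore be ruled out at every fixed effect size exactly when $m\to\infty$. Adding cells of a fixed size does not suffice.

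**Linear scores.** Let $W_1,\dots,W_n\in\mathbb R^d$ be covariates with $d\le n$, any $d$ of which are linearly independent. Let $\mathcal F$ contain the sets $\{i:\langle\beta,W_i\rangle\ge0\}$ with at least $n/2$ units. A weighted test has high power once $t$ exceeds a constant times $\sqrt{d/n}$. If $t\le c\sqrt{d/n}/\log^2n$, every valid test has power at most $(1+\alpha)/2+1/n$. This holds for every such configuration of covariates.

## 5 Discussion

The shapes that randomization can rule out are those of small weighted Rademacher complexity. For the outcome models listed in Section 3.1, replacing a suitably weighted linear statistic by any other valid test reduces the detectable effect by at most a polylogarithmic factor. The same is true of replacing balanced randomization by another design.

Three questions remain open. First, the correct factor in Theorem 2 lies between $\log n$ and $\log^2n$, and we have not determined it. Second, the linear program can have exponential size, and we give no general algorithm for finding the weights or searching the regions. Third, Proposition 3 shows that tests which assume no interference and borrow outside outcomes need a different index. The interval lower bound of Li and Zhang does cover those tests, so it is not a special case of ours.

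## Appendix A. Technical proofs

Write $v^{(i)}$ for the sign vector $v$ with coordinate $i$ reversed. We use two standard facts from Boucheron et al. (2013).

The first is their Theorem 6.7, in the form given by its proof. If $\sum_i\{F(v)-F(v^{(i)})\}_+^2\le r^2$ for all $v$, then under any product law on $\{-1,1\}^n$,

$$\log\mathbb Ee^{t(F-\mathbb EF)}\le t^2r^2/2,\qquad t\ge0. \tag{4}$$

The second is the variational formula for the Kullback–Leibler divergence:

$$\log\mathbb E_\nu e^f=\sup_{\nu'\ll\nu}\{\mathbb E_{\nu'}f-\mathrm{KL}(\nu'\|\nu)\}. \tag{5}$$

### A.1 Proofs of Proposition 1 and Theorem 1

**1. Valid tests.** Under $H_{0,B}$ the vector $Y_B$ is fixed, which proves sufficiency in Proposition 1. For necessity, set $\phi_B(z,y_B)=\sup_{y_{-B}}\phi(z,y)$. For each $z$, choose outside outcomes that nearly attain the supremum. The resulting table satisfies $H_{0,B}$, so $\mathbb E\phi_B(Z,y_B)\le\alpha$.

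**2. Comparison with independent signs.** Write $\xi\preceq\xi'$ if $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\xi')$ for all convex $\Phi$. A vector $\xi$ with independent centred entries in $[-1,1]$ satisfies $\xi\preceq\varepsilon$. We claim that Assumption 2 implies

$$Z-\pi\mathbf 1\preceq2\varepsilon. \tag{6}$$

It suffices to treat one completely randomized stratum, with $n$ units of which $n_1=\pi n$ are treated. Given $\varepsilon$, choose $Z$ uniformly among the assignments that maximize $\langle Z,\varepsilon\rangle$. By symmetry, $Z$ has the right law and $\mathbb E(\varepsilon\mid Z)=\lambda(Z-\pi\mathbf 1)$ for a constant $\lambda$.

Now form $\min(n_1,n-n_1)$ disjoint pairs. Treat the unit with the larger sign in each pair, and fix the assignments of the other units. Comparison with this rule gives

$$\lambda n\pi(1-\pi)=\mathbb E\langle Z,\varepsilon\rangle\ge\min(n_1,n-n_1)/2 .$$

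Hence $\lambda\ge1/2$, and Jensen's inequality gives (6).

**3. The randomization distribution.** By (6) and $\|w_B\|^2\le8$, we have $\mathbb E_{Z'}e^{tT_B(Z')}\le e^{16t^2}$. Therefore $p_B\le\alpha$ whenever $T_B(Z)\ge8\sqrt{\log(1/\alpha)}$.

**4. The observed statistics.** Let $m_i(a)=\mathbb E\psi_i(Y_i(a))$, so that $m_i(1)-m_i(0)=\delta_i$. Let $c_i=(1-\pi)m_i(1)+\pi m_i(0)\in[0,1]$. Then $(Z_i-\pi)\psi_i(Y_i)=\pi(1-\pi)\delta_i-\Delta_i$, where

$$\Delta_i=-c_i(Z_i-\pi)-(Z_i-\pi)\{\psi_i(Y_i)-m_i(Z_i)\}.$$

The first term is $\preceq2\varepsilon$ by (6). Given $Z$, the second has independent centred entries in $[-1,1]$. Convexity gives $\Delta\preceq3\varepsilon$.

The convex function $G(x)=\max_B\langle w_B,x\rangle_+$ has $\mathbb EG(\varepsilon)\le1$ and satisfies the condition for (4) with $r^2=32$. Thus $\mathbb Ee^{tG(\Delta)}\le e^{3t+144t^2}$ for $t\ge0$. It follows that $G(\Delta)\le3+24\sqrt{\log(1/\zeta)}$ with probability at least $1-\zeta$. Since

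$$\min_BT_B(Z)\ge\pi(1-\pi)\Lambda(\mathcal F,\delta)-G(\Delta),$$

part 3 completes the proof. $\square$

### A.2 Proof of Theorem 4

**Roadmap.** We split the law of $S$ into stable components whose means have at most one third of the original total variance. Within a stable component, the observations rarely lower a posterior mean by much. A small change of multiplier therefore makes the component imitate its mean. We then repeat the argument on the component means, $O(\log n)$ times.

Part 1 uses the information bottleneck objective (Tishby et al., 1999) and its link to strong data processing (Anantharam et al., 2013). Austin (2018) used entropy decrements in a similar way to obtain concentrated components.

**Notation.** Set

$$\kappa=\frac1{4\sigma},\qquad h=6\log n,\qquad\gamma=1000\sigma h,\qquad L=\lceil5\log n\rceil\le7\log n .$$

Then $h\ge1$ and $e^{L\gamma}\le e^{0.42}<2$. Given $S$, let $V\sim Q_{\kappa S}$ be an auxiliary observation. Its coordinate means lie in $[0,1/2]$. Write $\nu^*$ for the law of $V$ when $S\sim\nu$. Call a finitely supported law $\nu$ on $[0,2\sigma]^n$ *stable* if

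$$\mathrm{KL}(\nu'^*\|\nu^*)\le\tfrac12\mathrm{KL}(\nu'\|\nu)\qquad\text{for all }\nu'\ll\nu .$$

**1. Decomposition into stable laws.**

**Lemma 1.** *Let $S\sim\nu$ satisfy the hypotheses of Theorem 4. There is a finitely valued label $J$ such that each conditional law of $S$ given $J$ is stable. The vector $\bar S=\mathbb E(S\mid J)$ satisfies the same hypotheses, and*

$$\mathbb E\|\bar S-\theta\|^2\le\tfrac13\,\mathbb E\|S-\theta\|^2 .$$

*Proof.* For laws $\mu$ on the support of $\nu$, let $\Psi(\mu)=\mathrm H(\mu^*)-\frac12\mathrm H(\mu)$, where $\mathrm H$ is Shannon entropy. Choose a finite mixture $\nu=\sum_ja_j\nu_j$, with all $a_j>0$, that minimizes $\sum_ja_j\Psi(\nu_j)$. A minimizer exists because the convex hull of the graph of $\Psi$ is compact. Let $J$ be the label of the component.

For $\nu'\ll\nu_j$ and small $t>0$, write $\nu_j=t\nu'+(1-t)\mu_t$. This further split cannot lower the objective, so

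$$t\,\mathrm{KL}(\nu'^*\|\nu_j^*)+(1-t)\mathrm{KL}(\mu_t^*\|\nu_j^*)\le\tfrac12\{t\,\mathrm{KL}(\nu'\|\nu_j)+(1-t)\mathrm{KL}(\mu_t\|\nu_j)\}.$$

Since $\mathrm{KL}(\mu_t\|\nu_j)=O(t^2)$, dividing by $t$ and letting $t\to0$ proves stability.

Write $\mathrm I$ for mutual information. Comparison with the trivial mixture gives the first inequality below, and data processing gives the second:

$$\tfrac12\mathrm I(J;S)\le\mathrm I(J;V)\le\mathrm I(S;V)\le\mathbb E\,\mathrm{KL}(Q_{\kappa S}\|Q_{\kappa\theta})\le\tfrac43\kappa^2\,\mathbb E\|S-\theta\|^2 .$$

The last step uses that the divergence of a sign with mean $x$ from a sign with mean $y$ is at most $(x-y)^2/(1-y^2)$.

By (2) and (5), the mean $\bar s_j$ of $\nu_j$ satisfies $\|\bar s_j-\theta\|^2\le2\sigma^2\mathrm{KL}(\nu_j\|\nu)$. Averaging over $j$ gives

$$\mathbb E\|\bar S-\theta\|^2\le2\sigma^2\,\mathrm I(J;S)\le\tfrac{16}3\sigma^2\kappa^2\,\mathbb E\|S-\theta\|^2=\tfrac13\,\mathbb E\|S-\theta\|^2 .$$

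Finally, $\bar S$ lies in $[0,2\sigma]^n$, has mean $\theta$, and inherits (2) by Jensen's inequality. $\square$

**2. Changing a stable prior has little effect on any likely event.**

**Lemma 2.** *Let $\nu$ be stable, let $\mathrm{KL}(\nu'\|\nu)\le h$, and let $b$ be a multiplier. Put $P=\int Q_{s,b}\,d\nu(s)$ and $P'=\int Q_{s,b}\,d\nu'(s)$. If $P(A)\ge e^{-h}$, then $P'(A)\ge e^{-\gamma}P(A)$.*

*Proof.* We may assume that $A$ is not the whole cube.

*(a) Simulation from $V$.* Let $\rho_i=b_i/\kappa$, so that $0\le\rho_i\le\rho:=8\sigma$. For a sign vector $v$, define

$$\Gamma_v(x)=\prod_i\frac{1+\rho_i(x_{<i})v_ix_i}2,\qquad F(v)=\sqrt{-\log\Gamma_v(A)}\in(0,\infty).$$

The product is affine in each $v_i$, so $\mathbb E(\Gamma_V\mid S=s)=Q_{s,b}$. Hence $P(A)=\mathbb E_{\nu^*}e^{-F^2}$ and $P'(A)=\mathbb E_{\nu'^*}e^{-F^2}$.

*(b) The gradient of $F$.* Under $X\sim\Gamma_v$, the variables

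$$\xi_i=\frac{-2\rho_iv_iX_i}{1+\rho_iv_iX_i}$$

are martingale differences with $|\xi_i|\le3\rho$. Moreover, $\Gamma_{v^{(i)}}(A)/\Gamma_v(A)=1+d_i$, where $d_i=\mathbb E(\xi_i\mid A)$. Jensen's inequality and Hoeffding's lemma give, for every $u$,

$$\langle u,d\rangle\le\log\mathbb E(e^{\langle u,\xi\rangle}\mid A)\le F(v)^2+\tfrac92\rho^2\|u\|^2 .$$

Optimizing over $u$ gives $\|d\|^2\le18\rho^2F(v)^2$. Since $|d_i|\le1/2$,

$$F(v)\,|F(v^{(i)})-F(v)|\le|F(v^{(i)})^2-F(v)^2|=|\log(1+d_i)|\le\sqrt2\,|d_i| .$$

Therefore $\sum_i\{F(v^{(i)})-F(v)\}^2\le r^2$, where $r=6\rho=48\sigma$. Conditional on $S$, inequality (4) applies to both $F$ and $-F$.

*(c) Concentration under the mixture.* For any function $f$ and any $\mu\ll\nu$, stability and (5) give

$$2\mathbb E_{\mu^*}f-\mathrm{KL}(\mu\|\nu)\le2\log\mathbb E_{\nu^*}e^f .$$

Taking the supremum over $\mu$ yields

$$\log\mathbb E_\nu\exp\{2\mathbb E(f(V)\mid S)\}\le2\log\mathbb E_{\nu^*}e^f. \tag{7}$$

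Let $M=\mathbb E_{\nu^*}F$ and $\ell(t)=\log\mathbb E_{\nu^*}e^{t(F-M)}$. Apply (4) conditional on $S$, and then (7) with $f=t(F-M)/2$. For all real $t$,

$$\ell(t)\le t^2r^2/2+2\ell(t/2).$$

Since $\ell(0)=\ell'(0)=0$, iteration gives $\ell(t)\le t^2r^2$. Averaging $e^{\ell(t)}$ over $t\sim N(0,1/(4r^2))$ shows that $\mathbb E_{\nu^*}e^{(F-M)^2/(8r^2)}\le\sqrt2$. By (5), every law $\mu$ on the cube with $\mathrm{KL}(\mu\|\nu^*)\le h$ has $\mathbb E_\mu(F-M)^2\le16r^2h$. Consequently,

$$\big|\,\|F\|_{L^2(\mu)}-M\,\big|\le4r\sqrt h. \tag{8}$$

*(d) Comparison.* Inequality (8) applies to $\nu'^*$, and Jensen's inequality gives $-\log P'(A)\le\mathbb E_{\nu'^*}F^2$. Next, let $\mu_A$ have density $e^{-F^2}/P(A)$ with respect to $\nu^*$. Then

$$0\le\mathrm{KL}(\mu_A\|\nu^*)=-\log P(A)-\mathbb E_{\mu_A}F^2\le h .$$

Thus (8) also applies to $\mu_A$, and $\mathbb E_{\mu_A}F^2\le-\log P(A)$. Combining these bounds,

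$$\sqrt{-\log P'(A)}\le\sqrt{-\log P(A)}+8r\sqrt h .$$

Squaring gives $\log\{P(A)/P'(A)\}\le(16r+64r^2)h\le\gamma$. $\square$

**3. A stable law can imitate its mean.**

**Lemma 3.** *Let $\nu$ be stable with mean $\bar s$, and let $b$ be a multiplier with $e^\gamma b\le2$. There is a multiplier $b'\le e^\gamma b$ such that*

$$\operatorname{TV}\Big(\int Q_{s,b'}\,d\nu(s),\ Q_{\bar s,b}\Big)\le ne^{-h}.$$

*Proof.* We construct $b'$ recursively, with $S\sim\nu$ and $X\sim Q_{S,b'}$. Once $b'_1,\dots,b'_{i-1}$ are defined, so is $\hat s_i=\mathbb E(S_i\mid X_{<i})$. If $\bar s_i=0$, put $b_i'=b_i$. Otherwise $\hat s_i>0$, because every history has positive probability under every $s$, and we put

$$b_i'=b_i\min\{\bar s_i/\hat s_i,\ e^\gamma\}.$$

Let $P$ be the resulting law of $X$. Under $P$, the conditional mean of $X_i$ given $X_{<i}$ is $b_i'\hat s_i$. This equals $b_i\bar s_i$ outside the event $A_i=\{\hat s_i<e^{-\gamma}\bar s_i\}$, and differs from it by at most $2\bar s_i$ on $A_i$. Coupling one coordinate at a time gives

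$$\operatorname{TV}(P,Q_{\bar s,b})\le\sum_i\bar s_iP(A_i).$$

Suppose that some term exceeds $e^{-h}$. Then both $\bar s_i$ and $P(A_i)$ exceed $e^{-h}$. The law $d\nu'=(s_i/\bar s_i)\,d\nu$ has density at most $e^h$, so $\mathrm{KL}(\nu'\|\nu)\le h$. However,

$$P'(A_i)=\mathbb E(\hat s_i\mathbf 1_{A_i})/\bar s_i<e^{-\gamma}P(A_i),$$

which contradicts Lemma 2 for the multiplier $b'$. $\square$

**4. Iteration.** We prove the following for $k=0,\dots,L$. Every $S$ satisfying the hypotheses can be coupled with a finitely supported multiplier $b\le e^{k\gamma}$ such that

$$\operatorname{TV}(\mathbb EQ_{S,b},Q_\theta)\le kne^{-h}+\big(3^{-k}\,\mathbb E\|S-\theta\|^2\big)^{1/2}. \tag{9}$$

For $k=0$, take $b\equiv1$. Pinsker's inequality gives $\operatorname{TV}(Q_s,Q_\theta)\le\|s-\theta\|$, which implies (9).

Suppose that the claim holds for some $k<L$. Take $J$ and $\bar S$ from Lemma 1, and apply the claim to $\bar S$ to obtain $b$. Draw $J$ first, then $b$ from its conditional law given $\bar S$, and then $S\sim\nu_J$, independently of $b$ given $J$.

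For each value of $(J,b)$, Lemma 3 gives a multiplier $b'\le e^{(k+1)\gamma}$. Averaging over $(J,b)$,

$$\operatorname{TV}(\mathbb EQ_{S,b'},\ \mathbb EQ_{\bar S,b})\le ne^{-h}.$$

The triangle inequality and the variance bound in Lemma 1 give (9) for $k+1$.

At $k=L$, we use $\mathbb E\|S-\theta\|^2\le n$. Each term on the right of (9) is then at most $1/(2n)$. $\square$

### A.3 Proof of Theorem 2

**1. Reduction to signs.** For a function $g$ on the cube, let $g_B(y)=\max\{g(x):x_B=y\}$.

**Lemma 4.** *For every valid test, there is a function $g:\{-1,1\}^n\to[0,1]$ such that the power equals $\mathbb E_{Q_\theta}g$, and $\mathbb Eg_B(\varepsilon_B)\le\alpha$ for every $B\in\mathcal F$.*

*Proof.* We use the randomized-response representation of Kairouz et al. (2015). Define the densities

$$f_{i,\pm}=\frac{f_{i1}+f_{i0}}2\pm\frac{f_{i1}-f_{i0}}{2\theta_i},$$

omitting the second term if $\theta_i=0$. Draw $\widetilde Y_{i,\pm1}\sim f_{i,\pm}$, independently of each other and of $Z$, and set

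$$g(x)=\mathbb E\,\phi\big(Z,(\widetilde Y_{i,(2Z_i-1)x_i})_{i\le n}\big).$$

If $X\sim Q_\theta$ is drawn independently, then given $Z$ the variables $\widetilde Y_{i,(2Z_i-1)X_i}$ are independent with densities $f_{i,Z_i}$. This proves the first claim.

Fix $B$, and let $x^*(y)$ attain the maximum in $g_B(y)$. Draw independent fair signs $(e_i)_{i\in B}$, and define potential outcomes by

$$X(z)=x^*\big(((2z_i-1)e_i)_{i\in B}\big),\qquad Y_i(z)=\widetilde Y_{i,(2z_i-1)X_i(z)} .$$

For $i\in B$, we have $Y_i(z)=\widetilde Y_{i,e_i}$ for all $z$. Thus $H_{0,B}$ holds for every realization of $(e,\widetilde Y)$. The vector $X(Z)$ has the law of $x^*(\varepsilon_B)$ and is independent of $(Z,\widetilde Y)$. The average rejection probability is therefore $\mathbb Eg_B(\varepsilon_B)$, and validity bounds it by $\alpha$. $\square$

**2. Duality.**

**Lemma 5.** *For every $\theta\in[0,\infty)^n$ and $\sigma>0$, there is a random set $B\in\mathcal F\cup\{\emptyset\}$, coupled with $\varepsilon$, such that $S=\theta-\sigma\mathbb E(\varepsilon\mid B)$ is nonnegative and vanishes on $B$, and*

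$$\mathbb P(B=\emptyset)\le\Lambda(\mathcal F,\theta)/\sigma .$$

*Proof.* Let $q_B(\varepsilon)$ be the conditional probability of choosing $B$. Minimize $\mathbb Eq_\emptyset$ subject to

$$\mathbb E\{q_B(\varepsilon)(\theta_i-\sigma\varepsilon_i)\}\ge0\quad\text{for all }B\text{ and }i,\qquad\text{with equality if }i\in B .$$

This finite linear program is feasible, since we can take $q_\emptyset\equiv1$. By strong duality, its value is

$$q=\max_u\ \mathbb E\min_{B\in\mathcal F\cup\{\emptyset\}}\big[\mathbf 1\{B=\emptyset\}+\langle u_B,\theta-\sigma\varepsilon\rangle\big],$$

where $u_{B,i}\le0$ for $i\notin B$.

Replacing every $u_{B,i}$ by its positive part does not lower this objective. For the term $\langle u_B,\theta\rangle$, this follows from $\theta\ge0$. For the random term, it is the contraction principle. Indeed, conditional on the other signs, a coordinate enters through an expression of the form

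$$\mathbb E\max_B(c_B+u_{B,i}\varepsilon_i)=\tfrac12\max_{B,B'}\big(c_B+c_{B'}+|u_{B,i}-u_{B',i}|\big),$$

and taking positive parts does not increase the differences. We may therefore assume that each $u_B$ is nonnegative and supported on $B$. Then $q=\mathbb EM$, where

$$M=\min\Big\{1,\ \min_{B\in\mathcal F}\langle u_B,\theta-\sigma\varepsilon\rangle\Big\}.$$

Suppose that $q>0$. Taking expectations shows that $a_B:=\langle u_B,\theta\rangle\ge q$ for $B\in\mathcal F$. Put $w_B=\sigma qu_B/a_B$. Since $\sigma\langle u_B,\varepsilon\rangle\le a_B+M_-$, we have $\langle w_B,\varepsilon\rangle\le q+M_-$. Also $\mathbb E(q+M_-)=\mathbb EM_+\le1$, so the weights are admissible. They satisfy $\langle w_B,\theta\rangle=\sigma q$, which proves $\sigma q\le\Lambda(\mathcal F,\theta)$. $\square$

**3. The power bound.** Apply Lemma 5 with $\sigma=10^{-5}/\log^2n$. The vector $S$ has mean $\theta$ and satisfies (2) by Jensen's inequality. Let $I=\{i:\theta_i\le\sigma\}$. Since $|S_i-\theta_i|\le\sigma$, we have $B\subseteq I$, and $S_i\le2\sigma$ for $i\in I$.

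Apply Theorem 4 to $S$ with its coordinates outside $I$ set to zero. Generate $X$ from the resulting mixture, and replace its coordinates outside $I$ by independent signs with means $\theta_i$. The law of $X$ is within $1/n$ of $Q_\theta$ in total variation.

With probability at least $1-\Lambda(\mathcal F,\theta)/\sigma$, the selected mixture component makes $X$ uniform on some member of $\mathcal F$. Under each such component, Lemma 4 gives $\mathbb Eg(X)\le\alpha$. Hence

$$\mathbb E_{Q_\theta}g\le\alpha+\Lambda(\mathcal F,\theta)/\sigma+1/n .\qquad\square$$

### A.4 Proof of Theorem 3

Fix $g$ from Lemma 4. By continuity of $\mathbb E_{Q_\theta}g$ and monotonicity of $\Lambda$, we may assume that all $\theta_i<1$. Write $\omega_I=\prod_{i\in I}(1+\theta_i)/(1-\theta_i)$.

**1. A spread region.** Apply Lemma 5 to $\sqrt\theta$ with $\sigma=1/3$. Then $\mathbb P(B=\emptyset)\le3\Lambda(\mathcal F,\sqrt\theta)$, and $\mathbb E(\varepsilon_i\mid B)=3\sqrt{\theta_i}$ for $i\in B$. In particular, $\theta_i\le1/9$ on $B$.

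For a fixed set $I$, let $u_i=3\sqrt{\theta_i}\,\mathbf 1\{i\in I\}$. Jensen's inequality gives

$$\mathbb P(I\subseteq B)\,e^{\|u\|^2}\le\mathbb Ee^{\langle u,\varepsilon\rangle}\le e^{\|u\|^2/2}.$$

Since $e^{-9x/2}\le(1-x)/(1+x)$ on $[0,1/9]$,

$$\mathbb P(I\subseteq B)\le1/\omega_I\qquad\text{for all }I. \tag{10}$$

**2. A projection inequality.** For a nonempty subset $D$ of the cube, let $\lambda_B(D)$ be the uniform measure of its projection onto the coordinates in $B$. We claim that

$$Q_\theta(D)\le\mathbb E\lambda_B(D). \tag{11}$$

We first use the compression of Alon (1983) and Frankl (1983). Fix $i$, and replace each $x\in D$ with $x_i=-1$ by $x^{(i)}$, unless $x^{(i)}$ already lies in $D$. This does not lower $Q_\theta(D)$. It leaves projections unchanged when $i\notin B$. When $i\in B$, no pattern on $B\setminus\{i\}$ gains in its number of extensions, because a point with $x_i=-1$ survives only if both extensions were present. By repetition, we may assume that $D$ is increasing.

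The rest is the argument presented by Park and Talagrand (2026), with unequal biases. Extend $\mathbf 1_D$ to the multilinear polynomial

$$f(x)=\sum_Ic_I\prod_{i\in I}\frac{x_i-\theta_i}{\sqrt{1-\theta_i^2}},\qquad c_\emptyset=\sum_Ic_I^2=Q_\theta(D).$$

For $y\in\{-1,1\}^B$, let $f_B(y)$ be its value at $x_i=\theta_i+(1+\theta_i)y_i$ for $i\in B$ and $x_i=\theta_i$ otherwise. If $y$ is outside the projection of $D$, then $f$ vanishes on the face where $x_i=-1$ whenever $y_i=-1$, because $D$ is increasing. By multilinearity, $f_B(y)=0$.

For uniform $y$, the function $f_B$ has mean $c_\emptyset$ and second moment $\sum_{I\subseteq B}c_I^2\omega_I$. By Cauchy–Schwarz,

$$Q_\theta(D)^2/\lambda_B(D)\le\sum_{I\subseteq B}c_I^2\omega_I .$$

By (10), the right side has mean at most $Q_\theta(D)$. Jensen's inequality now gives (11).

**3. The power bound.** Apply (11) to $D=\{g>x\}$ and integrate over $x\in[0,1]$. With $\varepsilon'$ a vector of fair signs independent of $B$,

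$$\mathbb E_{Q_\theta}g\le\mathbb Eg_B(\varepsilon'_B)\le\alpha+\mathbb P(B=\emptyset)\le\alpha+3\Lambda(\mathcal F,\sqrt\theta).\qquad\square$$

### A.5 Proofs of the corollaries

Corollary 1 follows from Theorems 1–3, since $\Lambda(\mathcal F,t\mathbf 1)=t/R(\mathcal F)$ and $R(\mathcal F)\le1$.

For Corollary 2, suppose that $K_0\ge1$. Then $H_{0,\mathcal C_{K_0}}$ is true and is rejected with probability at most $\alpha$, so $\widehat K$ is valid. The first display follows from Theorem 1 at level $\alpha/N$ with failure probability $\zeta/n$, and a union bound over $k$. For the second, $\mathbf 1\{U<k\}$ is a valid test of $H_{0,\mathcal C_k}$, so Theorem 2 applies. $\square$

## Appendix B. Supporting calculations

Suppose that a random set $B$, coupled with $\varepsilon$, lies in $\mathcal F$ with probability at least $q$ and satisfies $\mathbb E(\varepsilon_i\mid B)\ge r$ for $i\in B$. Evaluating admissible weights at this set gives

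$$R(\mathcal F)\ge qr. \tag{12}$$

### B.1 Proofs of Propositions 2 and 3

Let $X_i=(2Z_i-1)(2Y_i-1)$. Under the outcome model, $X\sim Q_{t\mathbf 1}$. Under $H_{0,B}$, the vector $X_B$ is uniform.

**Proposition 2.** For large $m$, take $16^m$ cells of $m$ units, so that $m\asymp\log n$. Put $a=2^{-m}$ and $t=8a/m$. Let $\mathcal F$ contain the unions of at least a fraction $1-2a$ of the cells.

Let $B$ be the union of the cells on which $\varepsilon$ is not identically $-1$. By Markov's inequality, (12) applies with $q=1/2$ and $r=a$. Hence $\Lambda(\mathcal F,t\mathbf 1)\le16/m$.

We use a tail count, in the spirit of higher criticism (Donoho and Jin, 2004). Reject if at most $(1-3a)a16^m$ cells have $X\equiv-1$. Under the null, the count dominates a binomial variable with mean at least $(1-2a)a16^m$. Under the model, it is binomial with mean $a(1-t)^m16^m\le(1-4a)a16^m$. Both variances are at most $a16^m$. By Chebyshev's inequality, both error probabilities are at most $2^{-m}$. $\square$

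**Proposition 3.** Choose the unit with the larger sign in each pair, breaking ties at random. Then (12) gives $R\ge1/2$, and Theorem 3 gives the first claim.

Without interference, each $X_i$ is a function of $Z_i$ alone. Under the union null, the products $X_{2j-1}X_{2j}$ over the pairs are therefore independent fair signs. Under the model, they have mean $t^2$. Rejecting when their sum exceeds $\sqrt{n\log(1/\alpha)}$ proves the second claim. $\square$

### B.2 The examples in Section 4

**Neighbourhoods and rectangles.** The upper bound in (3) follows from $\|w_B\|^2\le8$. For the lower bound, take $w_B$ proportional to $\theta_B$, with norm $\{2\log(|\mathcal F|+1)\}^{-1/2}$. These weights are admissible by the sub-Gaussian maximal inequality.

**Unions of cells.** The weights $\sqrt m\,\mathbf 1_B/n$ are admissible, which gives $R\le2/\sqrt m$. Conversely, let $B$ be the union of the cells with a positive sum of signs, breaking ties by fair coins. Symmetry and Khintchine's inequality give (12) with $q=1/2$ and $r=(2m)^{-1/2}$.

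**Linear scores.** The family has VC dimension at most $d$, so the standard entropy bound gives $\mathbb E\max_B\langle\mathbf 1_B,\varepsilon\rangle_+=O(\sqrt{dn})$. Hence $R=O(\sqrt{d/n})$, and Theorem 1 applies.

For the converse, Forster (2002) proves that, under our independence condition, there is an invertible matrix $A$ such that the unit vectors $a_i=AW_i/\|AW_i\|$ satisfy $\sum_ia_ia_i^\top=(n/d)I_d$. Let $G\sim N(0,I_d)$ and $\chi(x)=\min(x_-,1)$, so that $\mathbb E\chi(G_1)\ge1/4$. Define

$$S_i=t\,\chi(\langle G,a_i\rangle)/\mathbb E\chi(G_1)\in[0,4t].$$

This vector has mean $t\mathbf 1$. It vanishes on $\{i:\langle A^\top G,W_i\rangle\ge0\}$, which belongs to $\mathcal F$ with probability at least $1/2$ by symmetry.

The function $G\mapsto\langle u,S\rangle$ has Lipschitz constant at most $4t\sqrt{n/d}\,\|u\|$. Gaussian concentration gives (2) when $4t\sqrt{n/d}\le\sigma$. Replace $S$ by its conditional mean given the signs of the $\langle G,a_i\rangle$. This preserves the properties above and makes the support finite. Theorem 4 and Lemma 4 then bound the power by $(1+\alpha)/2+1/n$.

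### B.3 Gaussian outcomes

Let $Y_i(a)\sim N(\mu_i+a\tau_i,1)$ with $|\tau_i|\le1$, so that $\delta_i\asymp|\tau_i|$. Condition both laws on

$$|y-\mu_i-\tau_i/2|\le\tfrac12+2\sqrt{\log n}.$$

This changes the law of the data by at most $1/n$ in total variation. The two normalizing constants agree by symmetry. On this interval,

$$\frac{|f_{i1}-f_{i0}|}{f_{i1}+f_{i0}}=\tanh\frac{|\tau_i|\,|y-\mu_i-\tau_i/2|}2\le2|\tau_i|\sqrt{\log n}.$$

By Theorem 2, every valid test therefore has power at most $\alpha+2C\Lambda(\mathcal F,|\tau|)\log^{5/2}n+2/n$.
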